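\documentclass[10pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cR}{\mathcal R}
\newcommand{\bphi}{\bar\phi_{n,x}}

\title{HAL-MLE Log-Spline Density Estimation:\\ A Short Proof of Asymptotic Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the highly adaptive lasso maximum likelihood estimator (HAL-MLE) of a univariate density. The main theorem of \citet{hou} states that, under approximation conditions on the working model, this estimator is asymptotically linear. Pointwise asymptotic normality and the uniform rate $n^{-(k+1)/(2k+3)}$, up to logarithms, follow. We give a short proof of all three results. Projecting a density ratio onto the working model, in place of the log-density, yields an exact three-term identity. The proof then needs no Taylor expansion of the score, no entropy bound and no sharp $L^2$ rate. We also show that the original uniform approximation condition is incompatible with the original growth condition. Our proof does not exploit this. It uses the approximation conditions only for a few specific functions, and in this weaker form they can be satisfied.
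\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a distribution $P_0$ on $[0,1]$ with positive density $p_0$. We are interested in the pointwise and uniform error of an estimator of $p_0$ when the $k$-th derivative of $\log p_0$ has bounded variation.

Log-spline methods fit a spline to $\log p_0$ by maximum likelihood \citep{ks}. For prescribed knots, \citet{stone} obtained rates of convergence and confidence bounds, and \citet{bs} analyzed related exponential families through moment matching. A total variation penalty lets the data choose the knots, as in the regression splines of \citet{mvg}. The highly adaptive lasso (HAL) applies this type of constraint to general losses and dimensions \citep{bvdl,vdl17}.

Pointwise theory for HAL compares the fit with an oracle on an independent set of knots \citep{vdl23,rod}. \citet{hou}, cited below as HZLL, take this route for density estimation, and theirs is the only earlier proof of their theorem that we know. They derive an $L^2$ rate from metric entropy, project the fitted log-density onto the oracle model, and expand the score in the coefficients. They then bound a four-part Taylor remainder, a projection error and a score error. The normalizing constant and the uniform rate require further arguments.

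Our starting point is that the score equations are linear in the density. Let $p_{f_n}$ be the estimator, let $Q$ be the oracle distribution with density $q$, and let $K_x$ be the reproducing kernel of the oracle model in $L^2(Q)$. For the density ratio $h_n=(p_{f_n}-p_0)/q$ we have $Q(K_xh_n)=(P_{f_n}-P_0)K_x$. Therefore
\begin{equation}\label{eq:id}
h_n(x)=(P_n-P_0)K_x+\underbrace{h_n(x)-Q(K_xh_n)}_{\text{approximation term}}-\underbrace{(P_n-P_{f_n})K_x}_{\text{score term}} .
\end{equation}
The first term is the claimed linear term. We bound the other two and take a logarithm at the very end. Apart from textbook probability, this uses only the basic properties of B-splines.

Several ingredients are borrowed. The independent oracle and the splitting of the score term are those of HZLL, who also write one of their remainders as the projection of a density ratio. We do this for the whole error. Controlling bias through the sup-norm stability of a spline projection follows \citet{huang}. Such stability results are due to \citet{ddw}, \citet{db76} and \citet{shadrin}. We prove the weak version that we need by the weighted-norm method of finite element theory \citep{natterer}.

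Section~\ref{sec:hal} defines the estimator and the oracle. Section~\ref{sec:theory} states the results and examines their conditions, and Section~\ref{sec:disc} discusses their scope. Appendices~\ref{app:kernel}--\ref{app:unif} contain the proof. Appendix~\ref{app:example} verifies an example and is not needed for the theorems.

\section{HAL Density Estimation}\label{sec:hal}

\subsection{Basic Concepts}

Fix an integer $k\ge1$. For $f$ on $[0,1]$ with a c\`adl\`ag $k$-th weak derivative, put
\[
\|f\|_{v,k}^*=\sum_{i=0}^k|f^{(i)}(0)|+\mathrm{TV}(f^{(k)}),\qquad
D^{(k)}_U=\{f:\|f\|_{v,k}^*\le U\}.
\]
The HAL basis functions are the monomials $y^i$, $1\le i\le k$, and the truncated powers $(y-t)_+^k$ with knots $t\in(0,1)$. For a finite set $\cR$ of basis functions, $D^{(k)}(\cR)$ is the span of $\cR$ and the constants. The knots of $\cR$ cut $[0,1]$ into at most $|\cR|+1$ intervals, which we call \emph{cells}.

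We write $Pg=\int g\,dP$, and $P_n$ is the empirical measure. The norms $\|\cdot\|_p$ refer to Lebesgue measure on $[0,1]$, and $d_p(g,W)=\inf_{w\in W}\|g-w\|_p$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, on the knots or on the evaluation point. The symbols $O^+$, $O_P^+$ and $\asymp^+$ allow additional fixed powers of $\log n$.

\subsection{The HAL-MLE and Its Oracle}

Let $p_f=e^f/\int_0^1e^f$, with distribution $P_f$ and scores $S_f(g)=g-P_fg$. The link determines $f$ only up to a constant, and we always take the representative $f=\log p_f$. Thus $f_0=\log p_0$.

The HAL-MLE $f_n$ maximizes $P_n\log p_f$ over linear combinations of basis functions with knots at the observations, subject to an $L_1$ bound on the coefficients. Let $\cR_n$ be its active set and $J_n=|\cR_n|$. The directions in which it solves the score equation form the linear space
\[
T_n=\{g\in D^{(k)}(\cR_n):P_ng=P_{f_n}g\}.
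\]
This space contains the $L_1$ constrained score space of HZLL.

Let $\cR_{n,0}$ be a set of $J=J_{n,0}$ basis functions that is independent of the data. We condition on it and treat it as deterministic. The oracle $f_{n,0}$ maximizes $P_0\log p_f$ over $V=D^{(k)}(\cR_{n,0})$. Write $q=p_{f_{n,0}}$ and $Q=P_{f_{n,0}}$. Given an orthonormal basis $1,\phi_1^*,\dots,\phi_J^*$ of $V$ in $L^2(Q)$, define
\[
\bphi=J^{-1/2}\sum_{j=1}^J\phi_j^*(x)\phi_j^*,\qquad
K_x=1+J^{1/2}\bphi,\qquad h_n=\frac{p_{f_n}-p_0}{q}.
\]
Then $Q(K_xg)=g(x)$ for every $g\in V$.

Our arguments apply to any fit $f_n\in D^{(k)}(\cR_n)$ for which each knot of $\cR_n$ is an observation or a knot of $\cR_{n,0}$. In particular they cover the fully relaxed HAL-MLE, which drops the $L_1$ bound.

\section{Theoretical Properties of the HAL-MLE}\label{sec:theory}

\subsection{Asymptotic Linearity and Pointwise Normality}

Let $E$ be the set of evaluation points, either a single point or all of $[0,1]$. The following are the hypotheses of Theorem~4.2 of HZLL, with the conventions of their proof written out.

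\begin{assumption}[Original Conditions]\label{as:orig}\leavevmode
\begin{enumerate}
\item[0.] (Tuning) $J^{-(k+1)}=o(\sqrt{J/n})$, $J\le n^{1-c}$ for some $c>0$, and $J_n\asymp^+J$ in probability. The tolerance $\epsilon_n$ below satisfies $\epsilon_n=O^+(J^{-(k+1)})$ and $\epsilon_n=o(n^{-(k+1)/(2k+3)})$.
\item[1.] (Basis boundedness) $\sup_{x\in E}\|\bphi\|_\infty=O(J^{1/2})$.
\item[2.] (Smoothness) For some $U<\infty$, the class $D^{(k)}_U$ contains $f_0$, $f_{n,0}$ and, with probability tending to one, $f_n$.
\item[3.] (Uniform approximation) $d_\infty(g,V)\le\epsilon_n$ for all $g\in D^{(k)}_U$.
\item[4.] ($L^2$ approximation) $d_2(g,T_n)=O_P^+(J_n^{-(k+1)})$ uniformly over $g\in D^{(k)}_U\cup\{\bphi:x\in E\}$.
\end{enumerate}
\end{assumption}

\begin{remark}[Correspondence with HZLL]\label{rem:conv}
Condition~0 makes their cross-validated or slightly undersmoothed tuning precise. Their proof takes $J_n\asymp^+J\asymp^+n^{1/(2k+3)}$, so our range of $J$ is wider. For $\epsilon_n\asymp J^{-(k+1)}$, the last requirement on $\epsilon_n$ is equivalent to their growth condition $J^{-(k+1)}=o(\sqrt{J/n})$. Otherwise it asks for undersmoothing by a power of $\log n$, as they do. Their Appendix~D keeps $f_n$ and $f_{n,0}$ in a fixed variation ball. It also takes $f_{n,0}$ to solve the population score equations, which by concavity gives our definition of the oracle. Their Appendix~C applies Condition~4 to $\bphi$.
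\end{remark}

We use only the following part of these conditions.

\begin{assumption}[Restricted Conditions]\label{as:weak}
Conditions 0 and 1 hold, and:
\begin{enumerate}
\item[$2'$.] $f_0$ is bounded and $\|q/p_0-1\|_\infty\to0$.
\item[$3'$.] $d_\infty(g,V)=O_P(\epsilon_n)$ for $g=h_n$ and for $g(y)=y^{k+1}$.
\item[$4'$.] $d_2(g,T_n)=O_P^+(J_n^{-(k+1)})$ uniformly over $g\in\{h_n\}\cup\{\bphi:x\in E\}$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:reduce}
Assumption~\ref{as:orig} implies Assumption~\ref{as:weak}.
\end{lemma}

The next three statements therefore contain Theorem~4.2, Theorem~4.3 and Corollary~4.1 of HZLL.

\begin{theorem}[Asymptotic Linearity]\label{thm:lin}
Under Assumption~\ref{as:weak}, for each $x\in E$,
\[
\sqrt{n/J}\,(f_n-f_0)(x)=\sqrt n\,(P_n-P_0)S_{f_{n,0}}(\bphi)+o_P(1),
\]
and $\sigma_{n,0}^2(x):=P_0\{S_{f_{n,0}}(\bphi)\}^2=O(1)$.
\end{theorem}

\begin{theorem}[Pointwise Asymptotic Normality]\label{thm:clt}
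Under Assumption~\ref{as:weak}, for each $x\in E$,
\[
\sigma_{n,0}(x)^{-1}\sqrt{n/J}\,(f_n-f_0)(x)\Rightarrow N(0,1).
\]
\end{theorem}

\begin{corollary}[The Density]\label{cor:dens}
Under Assumption~\ref{as:weak}, for each $x\in E$,
\[
\sqrt{n/J}\,(p_{f_n}-p_0)(x)=p_0(x)\sqrt{n/J}\,(f_n-f_0)(x)+o_P(1).
\]
\end{corollary}

\subsection{Uniform Convergence}

The same identity gives Theorem~4.4 of HZLL.

\begin{theorem}[Uniform Convergence]\label{thm:unif}
Under Assumption~\ref{as:weak} with $E=[0,1]$,
\[
\|f_n-f_0\|_\infty=O_P\bigl(\sqrt{J\log n/n}\bigr).
\]
For $J\asymp^+n^{1/(2k+3)}$, this is $O_P^+(n^{-(k+1)/(2k+3)})$.
\end{theorem}

\subsection{Plausibility of the Conditions}

Passing to the restricted conditions matters, because the original ones cannot all hold.

\begin{proposition}\label{prop:empty}
There is $c_k>0$ such that, for every set $\cR_{n,0}$ of size $J$,
\[
\sup_{g\in D_U^{(k)}}d_\infty(g,V)\ge c_kU(J+1)^{-k}.
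\]
Hence, for $U>0$, this supremum cannot be $O^+(J^{-(k+1)})$ when $J^{-(k+1)}=o(\sqrt{J/n})$.
\end{proposition}

\begin{proof}
Take a cell of length $\ell\ge1/(J+1)$ and let $t$ be its midpoint. The function $g(y)=U(y-t)_+^k/k!$ lies in $D_U^{(k)}$, and every element of $V$ is a polynomial of degree at most $k$ on that cell. Rescaling gives $d_\infty(g,V)\ge c_kU\ell^k$, where $c_k>0$ is the uniform distance on $[0,1]$ from $(y-\frac12)_+^k/k!$ to these polynomials. A bound $O^+(J^{-(k+1)})$ would thus force $J=O^+(1)$, whereas the growth condition says that $J^{2k+3}/n\to\infty$.
\end{proof}

This is the familiar weakness of linear approximation on bounded variation classes \citep{dj}. It shows that the sets $\cR_{n,0}$ postulated by HZLL do not exist. It also shows that their theorem as printed is vacuously true, however one reads the conventions in Remark~\ref{rem:conv}. None of our other proofs uses Proposition~\ref{prop:empty}, and the restricted conditions are consistent.

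\begin{proposition}\label{prop:example}
Let $f_0\in C^{k+1}[0,1]$. Let $\cR_n=\cR_{n,0}$ consist of all $k$ monomials and of truncated powers whose knots cut $[0,1]$ into equal cells, with $J\asymp n^{1/(2k+3)}\log n$. Then the fully relaxed HAL-MLE satisfies Assumption~\ref{as:weak} with $E=[0,1]$ and $\epsilon_n=J^{-(k+1)}$.
\end{proposition}

\section{Discussion}\label{sec:disc}

Identity~\eqref{eq:id} reduces the linearity, normality and uniform rate of the HAL-MLE to an approximation bound and a score bound. Both hold under weaker conditions than those of HZLL, and the weaker conditions do not require the variation norm of the fit to stay bounded.

Like the original theorem, our results are conditional. We have verified Assumption~\ref{as:weak} only in the fixed-knot setting of \citet{stone}, and we do not claim that it holds for knots selected by a cross-validated lasso. Caution is warranted there: the regression analogue with $k=0$, total variation denoising, has non-Gaussian pointwise limits in several regimes \citep{mvg,ggc,oki}.

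\appendix

\section{Preliminaries}\label{app:kernel}

\subsection{Two Classical Facts}

\paragraph{B-splines.} The $C^{k-1}$ splines of degree $k$ on $[0,1]$ with $m$ distinct interior knots have a basis of $m+k+1$ B-splines $B_i\ge0$ with $\sum_iB_i=1$. Each $B_i$ is determined by $k+2$ consecutive knots, where $0$ and $1$ are each listed $k+1$ times. Its support $I_i$ is the closed interval that these knots span. With constants depending only on $k$,
\begin{equation}\label{eq:stab}
\Bigl\|\sum_ic_iB_i\Bigr\|_2^2\asymp\sum_ic_i^2|I_i| .
\end{equation}
See \citet{db73} or \citet[Chapter 5, Section 4]{dl}.

\paragraph{Bernstein's inequality.} Let $p_0$ be bounded. For each $a>0$ there is $C_a$ such that, for any fixed function $g$, with probability at least $1-2n^{-a}$,
\begin{equation}\label{eq:bern}
|(P_n-P_0)g|\le C_a\Bigl(\|g\|_2\sqrt{\log n/n}+\|g\|_\infty\log n/n\Bigr).
\end{equation}

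\subsection{Proof of Lemma~\ref{lem:reduce}}

\begin{proof}
Leibniz's rule gives $\|fg\|_{v,k}^*\le C_k\|f\|_{v,k}^*\|g\|_{v,k}^*$. By the exponential series and Condition~2, the function $h_n=e^{f_n-f_{n,0}}-e^{f_0-f_{n,0}}$ therefore has $\|h_n\|_{v,k}^*=O_P(1)$. Distance to a linear space is homogeneous, so Conditions 3 and 4 give $3'$ and $4'$.

For $2'$, choose $g\in V$ with $\|g-f_0\|_\infty\le\epsilon_n$. By the definition of the oracle, $P_0\log(p_0/q)\le P_0\log(p_0/p_g)\le2\epsilon_n$. Pinsker's inequality gives $\|q-p_0\|_1\to0$. By Condition~2 the functions $q-p_0$ are uniformly Lipschitz, so they tend to zero uniformly. Finally, $f_0\in D_U^{(k)}$ is bounded.
\end{proof}

\subsection{Localization of the Kernel}

Let $\Delta$ be the length of the longest cell of $\cR_{n,0}$.

\begin{lemma}\label{lem:loc}
For any density $q\asymp1$, the reproducing kernel of $V$ in $L^2(Q)$ satisfies $\|K_x\|_1\lesssim\sqrt\Delta\,\|K_x\|_2$.
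\end{lemma}

\begin{proof}
Write $K_x=\sum c_iB_i$ in the B-splines for the knots of $\cR_{n,0}$. Put
\[
\rho(y)=\min(y,|y-x|),\qquad\rho_i=\min_{I_i}\rho,\qquad g=\sum_i\rho_i^2c_iB_i .
\]
We have $\rho_i=0$ whenever $I_i$ contains $0$ or $x$. Thus $g(x)=0$, and $g$ vanishes on the first cell. The latter makes $g$ a combination of truncated powers, so $g\in V$ even if $\cR_{n,0}$ omits some monomials. Hence $Q(K_xg)=g(x)=0$.

On $I_i$ we have $0\le\rho^2-\rho_i^2\le2(k+1)\Delta\rho$. By Cauchy--Schwarz and \eqref{eq:stab},
\[
\|\rho K_x\|_2^2\asymp Q\{K_x(\rho^2K_x-g)\}
\lesssim\Delta\|\rho K_x\|_2\Bigl\|\sum_i|c_i|B_i\Bigr\|_2
\lesssim\Delta\|\rho K_x\|_2\|K_x\|_2 .
\]
So $\|(\Delta+\rho)K_x\|_2\lesssim\Delta\|K_x\|_2$. Since $\int_0^1(\Delta+\rho)^{-2}\le3/\Delta$, a second use of Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Analysis of the Score Equations}\label{app:score}

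Assumption~\ref{as:weak} is in force in Appendices~\ref{app:score}--\ref{app:unif}. In particular $p_0\asymp q\asymp1$ for large $n$. Let $\mathcal S$ be the space of all splines of degree $k$ on the pooled knots of $\cR_n$ and $\cR_{n,0}$. It contains $T_n$ and $V$. Set
\[
\gamma_n=\sup\{|(P_n-P_0)g|:g\in\mathcal S,\ \|g\|_2\le1\}.
\]
A crude bound on $\gamma_n$ is enough.

\begin{lemma}\label{lem:gamma}
$\sqrt n\,\gamma_n=O_P^+(n^{1/4}J^{1/2}+J)$.
\end{lemma}

\begin{proof}
Let $G$ consist of $0$, $1$ and the knots of $\cR_{n,0}$, and let $\delta^{-1}=n(\sqrt n+J)\log n$. We claim that, with probability tending to one, every B-spline $B$ of $\mathcal S$, with support $I$, satisfies
\begin{equation}\label{eq:B}
|(P_n-P_0)B|\lesssim\sqrt{|I|}\,\frac{\log n}{n\sqrt\delta}.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:stab}, this gives $\gamma_n\lesssim\sqrt{J+J_n}\,\log n/(n\sqrt\delta)$, which proves the lemma.

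\emph{Case $|I|\ge\delta$.} Each $B$ is specified by one of at most $(n+J+2)^{k+2}$ lists of $k+2$ entries from $G$ and $X_1,\dots,X_n$. Fix a list and condition on the observations in it. They contribute at most $(k+2)/n$ to $|(P_n-P_0)B|$, and \eqref{eq:bern} applies to the others. A union bound with $a=k+3$ gives $|(P_n-P_0)B|\lesssim\sqrt{|I|\log n/n}+\log n/n$ for all lists at once. For $|I|\ge\delta$ this implies \eqref{eq:B}.

\emph{Case $|I|<\delta$.} Outside an event of probability $O(nJ\delta+n^3\delta^2)=o(1)$, no observation is within $\delta$ of $G$, and no interval of length $\delta$ contains three observations. Suppose then that $B(X_j)\ne0$. Neither endpoint of $I$ can lie in $G$, so both are observations, and $B$ vanishes at both by continuity. This puts three observations in $I$, a contradiction. Hence $P_nB=0$, and $P_0B\lesssim|I|\le\sqrt{|I|/n}$ implies \eqref{eq:B}.
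\end{proof}

\begin{lemma}\label{lem:score}
$\sup_{x\in E}\sqrt n\,|(P_n-P_{f_n})\bphi|=O_P^+(n^{-1/20})$.
\end{lemma}

\begin{proof}
Let $\eta_n=O_P^+(J^{-(k+1)})$ be the supremum of the distances in Condition~$4'$. The $L^2(Q)$-projection $t$ of $h_n$ onto $T_n$ satisfies
\[
Qt^2=Q(h_nt)=(P_{f_n}-P_0)t=(P_n-P_0)t\le\gamma_n\|t\|_2 .
\]
Hence $\|h_n\|_2\le\|t\|_2+\|h_n-t\|_2\lesssim\gamma_n+\eta_n$. Now write $\bphi=s+w$ with $s\in T_n$ and $\|w\|_2\le\eta_n$. Since $(P_n-P_{f_n})s=0$ and $w\in\mathcal S$,
\[
|(P_n-P_{f_n})\bphi|=|(P_n-P_0)w-Q(h_nw)|\lesssim(\gamma_n+\eta_n)\eta_n .
\]
By Lemma~\ref{lem:gamma}, $\sqrt n$ times the right side is
\[
O_P^+\bigl(n^{1/4}J^{-k-1/2}+J^{-k}+n^{1/2}J^{-2k-2}\bigr).
\]
As $J\ge n^{1/(2k+3)}$ for large $n$ and $k\ge1$, these terms are at most $n^{-1/20}$, $n^{-1/5}$ and $n^{-3/10}$.
\end{proof}

\section{Proof of Asymptotic Linearity and Normality}\label{app:lin}

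\subsection{Outline}

Put $Z_n(x)=(P_n-P_0)K_x=\sqrt J\,(P_n-P_0)S_{f_{n,0}}(\bphi)$ and $\kappa_x=\|K_x\|_2$. We bound the last two terms of \eqref{eq:id} to show that
\begin{equation}\label{eq:key}
\sup_{x\in E}\,|h_n(x)-Z_n(x)|/\kappa_x=o_P(n^{-1/2}).
\end{equation}

First we record the size of the kernel. On a cell of length $\Delta$, the uniform distance from $y^{k+1}$ to the polynomials of degree at most $k$ is a positive constant times $\Delta^{k+1}$. So Condition~$3'$ gives $\Delta\lesssim\epsilon_n^{1/(k+1)}=O^+(1/J)$. By Condition~1 and Lemma~\ref{lem:loc}, uniformly in $x\in E$,
\begin{equation}\label{eq:size}
\kappa_x^2\asymp QK_x^2=K_x(x)\le\|K_x\|_\infty\lesssim J,\qquad
1=QK_x\le Q|K_x|\lesssim\sqrt\Delta\,\kappa_x .
\end{equation}
In particular $\sqrt J/\kappa_x\lesssim\sqrt{J\Delta}=O^+(1)$.

\subsection{The Approximation Term}

The functional $g\mapsto g(x)-Q(K_xg)$ vanishes on $V$. By \eqref{eq:size} and Condition~$3'$, uniformly in $x\in E$,
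\[
\frac{|h_n(x)-Q(K_xh_n)|}{\kappa_x}
\le\frac{1+Q|K_x|}{\kappa_x}\,d_\infty(h_n,V)
=O_P(\sqrt\Delta\,\epsilon_n).
\]
By Condition~0, $\sqrt\Delta\,\epsilon_n\lesssim\epsilon_n^{(2k+3)/(2k+2)}=o(n^{-1/2})$.

\subsection{The Score Term}

By Lemma~\ref{lem:score}, uniformly in $x\in E$,
\[
\frac{|(P_n-P_{f_n})K_x|}{\kappa_x}=\frac{\sqrt J}{\kappa_x}\,|(P_n-P_{f_n})\bphi|=O_P^+(n^{-1/2-1/20}).
\]
This proves \eqref{eq:key}.

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:lin} and Corollary~\ref{cor:dens}]
Chebyshev's inequality gives $Z_n(x)=O_P(\kappa_x/\sqrt n)$. By \eqref{eq:key} the same holds for $h_n(x)$, which thus tends to zero in probability. We have
\begin{equation}\label{eq:log}
\frac{p_{f_n}-p_0}{p_0}=\frac q{p_0}h_n,\qquad f_n-f_0=\log\Bigl(1+\frac q{p_0}h_n\Bigr).
\end{equation}
By Condition~$2'$ and \eqref{eq:key}, both functions take the value $Z_n(x)+o_P(\kappa_x/\sqrt n)$ at $x$. Since $\kappa_x\lesssim\sqrt J$, the two expansions follow. As $\kappa_x\to\infty$, we also have
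\begin{equation}\label{eq:var}
J\sigma_{n,0}^2(x)=P_0(K_x-1)^2\asymp Q(K_x-1)^2=QK_x^2-1\asymp\kappa_x^2 ,
\end{equation}
so $\sigma_{n,0}^2(x)=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Since $QK_x=1$, Condition~$2'$ gives
\[
P_0(K_x-1)=P_0\{(1-q/p_0)(K_x-1)\}=o(\kappa_x).
\]
By \eqref{eq:var}, the variance of $K_x(X_1)$ is therefore $(1+o(1))J\sigma_{n,0}^2(x)$. Lindeberg's condition holds because $\|K_x\|_\infty/(\sqrt n\,\kappa_x)=O^+(\sqrt{J/n})\to0$. Hence $\sqrt{n/J}\,Z_n(x)/\sigma_{n,0}(x)\Rightarrow N(0,1)$. By \eqref{eq:var} again, the difference $(f_n-f_0)(x)-Z_n(x)=o_P(\kappa_x/\sqrt n)$ is negligible on this scale.
\end{proof}

\section{Proof of Uniform Convergence}\label{app:unif}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
The function $Z_n=\sum_j\{(P_n-P_0)\phi_j^*\}\phi_j^*$ lies in $V$, so it is a polynomial of degree at most $k$ on each cell. Take $k+1$ equally spaced points in every cell, endpoints included. By Lagrange interpolation, $\|Z_n\|_\infty$ is at most a constant depending on $k$ times the maximum of $|Z_n|$ over these $O(J)$ deterministic points. Now \eqref{eq:bern}, \eqref{eq:size} and a union bound give
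\[
\|Z_n\|_\infty=O_P\bigl(\sqrt{J\log n/n}+J\log n/n\bigr)=O_P\bigl(\sqrt{J\log n/n}\bigr).
\]
This bound tends to zero. It passes to $h_n$ by \eqref{eq:key}, and then to $f_n-f_0$ by \eqref{eq:log}.
\end{proof}

\section{Verification of the Conditions for Equally Spaced Knots}\label{app:example}

Sup-norm bounds in this setting go back to \citet{stone}. We derive the two that we need.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Condition~0 is immediate. With equal cells, $\|g\|_\infty\lesssim\sqrt J\|g\|_2$ for $g\in V$. For any weight bounded above and below, the kernel therefore satisfies $\|K_x\|_2^2\asymp K_x(x)\lesssim\sqrt J\|K_x\|_2$. Thus $\|K_x\|_2\lesssim\sqrt J$, $\|K_x\|_\infty\lesssim J$ and, by Lemma~\ref{lem:loc}, $\|K_x\|_1\lesssim1$.

Apply this to the weight $p_0$, with kernel $K_x^0$. It shows that the $L^2(P_0)$-projection $\Pi$ onto $V$ is bounded in sup norm, uniformly in $n$. Jackson's bound for splines gives $d_\infty(f_0,V)=O(J^{-(k+1)})$ for $f_0\in C^{k+1}$ \citep[Chapter XII]{db01}. So $b=\Pi f_0-f_0$ satisfies $\|b\|_\infty=O(\epsilon_n)$ and $\Pi b=0$.

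Let $z\in V$ and $r=\|b+z\|_\infty$. If $r$ is below a fixed constant, the continuous map $u\mapsto b+z-\Pi(e^u-1-u)$ sends $\{u\in b+V:\|u\|_\infty\le2r\}$ into itself. By Brouwer's theorem it has a fixed point $u$, and applying $\Pi$ gives $\Pi(e^u-1)=z$. Then $f=f_0+u$ lies in $V$ and
\[
\int_0^1 ge^f=P_0g+P_0(gz)\qquad\text{for all }g\in V.
\]
For $z=0$ the right side is $P_0g$. For $z(x)=(P_n-P_0)K_x^0$ it is $P_ng$, and $\|z\|_\infty=O_P(\sqrt{J\log n/n})$ by the argument for $Z_n$ in Appendix~\ref{app:unif}. These are the score equations of $f_{n,0}$ and of $f_n$, and strict concavity makes their solutions unique. Hence
\[
\|f_{n,0}-f_0\|_\infty=O(\epsilon_n),\qquad\|f_n-f_0\|_\infty=O_P\bigl(\sqrt{J\log n/n}\bigr).
\]
The first bound gives Condition~$2'$, and the kernel bounds for the weight $q$ then give Condition~1. The function $h_n=e^{f_n-f_{n,0}}-e^{f_0-f_{n,0}}$ differs from $f_n-f_{n,0}\in V$ by $O_P(J\log n/n+\epsilon_n)=O_P(\epsilon_n)$ in sup norm. Together with Jackson's bound for $y^{k+1}$, this is Condition~$3'$. Condition~$4'$ follows because $T_n=V$ contains every $\bphi$.
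\end{proof}

\end{document}
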